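\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\ta}{\theta_\alpha}
\newcommand{\tb}{\theta_\beta}
\newcommand{\tg}{\theta_\gamma}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}

\title{A wave number independent asymptotic Krylov convergence rate for the discrete Helmholtz equation with a matched absorbing layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reps and Vanroose showed that the eigenvalues of a continuous one-dimensional Helmholtz problem, preconditioned on a complex contour, lie on a curve that does not depend on the wave number $k$. They observed that discretization destroys this property. This paper proves a wave number independent rate for a discrete problem in every dimension $d$. The wave number is constant, the domain is a cube with an absorbing layer of fixed width, and the preconditioner is inverted exactly. Only the layer is changed: it is discretized without reflection, and the preconditioner rotates it along with the interior. For grid distances $h$ with $kh\le\eta<2$, the eigenvalues then lie in an explicit disc that excludes the origin. The relative residual after $\nu$ GMRES steps is at most $e^{Ck}\rho^\nu$, with $C$ and $\rho<1$ independent of $k$ and $h$. A bound of the same form is proved for the continuous problem on contours with Lipschitz slope. For ideal GMRES we show that an exponential prefactor is necessary, and for $d\ge2$ we find the best $\rho$ on fine grids. With the original Shortley--Weller matrices and $d\ge2$, ideal GMRES admits no such bound, however fine the grid.
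\end{abstract}

\section{Introduction}
Time-harmonic waves in a homogeneous medium are described by the Helmholtz equation
\[
 Hu\equiv(-\triangle-k^2)u=f .
\]
To compute outgoing solutions on a bounded domain one adds an absorbing layer, such as a Perfectly Matched Layer \cite{Ber} or a layer built by Exterior Complex Scaling (ECS) \cite{Sim}. Discretization then gives a linear system that is indefinite and far from normal, and Krylov methods slow down as $k$ grows.

A standard preconditioner is the complex shifted Laplacian of Erlangga, Vuik and Oosterlee \cite{EVO}. Reps, Vanroose and bin Zubair \cite{RVZ} obtained the same damping by rotating the grid into the complex plane, which gives the complex stretched grid (CSG) preconditioner. A fixed angle corresponds to a shift of order $k^2$, the size that standard multigrid requires \cite{CG}. The classical enclosure for the preconditioned eigenvalues is a disc with the origin on its boundary \cite{GEV}, and it yields no convergence rate.

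Reps and Vanroose \cite{RV} found that an ECS layer changes this picture. For the continuous one-dimensional problem they computed the preconditioned eigenvalues, which lie on a curve that is independent of $k$ and stays away from the origin. From this they inferred a wave number independent Krylov rate, without proving a residual bound or treating higher dimensions rigorously. In their experiments with $n$ interior grid points, the discrete eigenvalues leave the curve. They attribute this to a pitchfork in the spectrum of the discrete Laplacian, whose branch point corresponds to a wave number of order only $\log n$.

Later work has produced rigorous residual bounds in other settings. Gander, Graham and Spence \cite{GGS} prove that GMRES needs a bounded number of steps if the shift is at most a small multiple of $k$, see also \cite{Spe}. Garc\'ia Ramos and Nabben \cite{GN} obtain a bounded number of steps by adding a coarse space with mesh width of order $k^{-2}$. Hannukainen \cite{Han} bounds the residual through pseudospectra. Closest to our aim is the method of Cotter, Hope-Collins and Knook \cite{CHK} for finite elements with impedance boundary conditions. It gains a fixed factor per $O(k)$ solves with a shift of order $k^2$, so that its bound for a tolerance $\mathrm{tol}$ is $O(k\log(1/\mathrm{tol}))$ such solves. We know of no earlier proof, for a discrete problem with a shift of this size and no coarse space, of a rate per solve that is independent of $k$.

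In this paper we prove such a rate for a constant wave number on a cube, with a layer of fixed width and an exactly inverted preconditioner. We keep the matrices of \cite{RV} in the physical domain and change them in the layer. The main result, Theorem~\ref{thm:main}, holds in every dimension and for all grids with $kh\le\eta<2$. It confines the eigenvalues to a fixed disc away from the origin and shows that
\[
 O\bigl(k+\log(1/\mathrm{tol})\bigr)
\]
GMRES steps suffice. The wave number thus causes an initial delay but does not affect the rate. The reflectionless layer that we use is not new. It is of the type developed by Guddati and coauthors \cite{GL,TG}, and related constructions are given in \cite{DGK,Che}. Our contribution is its effect on the preconditioned iteration.

Section~\ref{sec:model} describes the model problem, and Section~\ref{sec:lap} bounds the resolvent of the Laplacian on a complex domain. Section~\ref{sec:cont} extends the curve of \cite{RV} to all dimensions, for contours with a rounded corner, and proves a residual bound. Section~\ref{sec:disc} contains the main theorem, lower bounds for ideal GMRES, and a proof that the matrices of \cite{RV} do not have the same properties. Section~\ref{sec:num} evaluates the formulas for an example.

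\section{Model problem}\label{sec:model}
Throughout, $k\ge1$ and we fix
\[
 0<\tb<\tg\le\frac\pi4,\qquad \beta=e^{\ii\tb},\qquad \gamma=e^{\ii\tg},\qquad R\in(1,2]\cap\mathbb Q .
\]
Positive constants $c,C$ may depend on these parameters and on the dimension $d$, but never on $k$, the grid distance $h$ or the iteration number $\nu$. Norms are $L^2$ or Euclidean norms. For a one-dimensional operator $L$, the bold letter denotes the Kronecker sum with $d$ terms,
\[
 \bL=L\otimes I\otimes\dots\otimes I+\dots+I\otimes\dots\otimes I\otimes L .
\]

\subsection{The Helmholtz problem on a complex contour}
On the contour $z(x)=\int_0^xq$, $0\le x\le R$, the negative Laplacian with Dirichlet conditions at both ends is
\begin{equation}\label{eq:Lq}
 L[q]u=-\frac1q\Bigl(\frac1q u'\Bigr)'=-q^{-2}u''-\frac12(q^{-2})'u' .
\end{equation}
The Helmholtz operator on $(0,R)^d$ is $H=\bL[q]-k^2$. A CSG preconditioner is the same operator on a second contour, $M=\bL[p]-k^2$.

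The ECS contour has slope $q=1$ on $[0,1]$ and $q=\gamma$ on $(1,R]$. Its end point and the argument of that point are
\[
 R_z=1+(R-1)\gamma,\qquad \ta=\arg R_z\in(0,\tg/2].
\]
In \cite{RV} the second contour has slope $\beta$ on $[0,1]$ and $\gamma$ on $(1,R]$.

\subsection{Two discretizations of the layer}
Let $h=1/n$ be such that $m=(R-1)n$ is an integer, and put $N=n+m$. The cells have slopes $q_j=1$ for $1\le j\le n$ and $q_j=\gamma$ for $n<j\le N$. For $u\in\mathbb C^{N-1}$, extended by $u_0=u_N=0$, define
\[
 (Du)_j=\frac{u_j-u_{j-1}}h,\qquad (Au)_j=\frac{u_j+u_{j-1}}2\qquad(1\le j\le N),
\]
and let $Q=\diag(q_j)$, $K=D^TQ^{-1}D$ and $W=\diag((q_j+q_{j+1})/2)$.

The Shortley--Weller Laplacian is $L_1=W^{-1}K$. Let $L_\beta$ be the same matrix with interior slope $\beta$ in place of $1$. The pair studied in \cite{RV} is
\begin{equation}\label{eq:SW}
 H=\bL_1-k^2,\qquad M=\bL_\beta-k^2 .
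\end{equation}

For the \emph{matched} Laplacian we replace $W$ by a tridiagonal matrix,
\begin{equation}\label{eq:G}
 L_h=G^{-1}K,\qquad G=A^TQA+\frac{h^2}4K=W-\frac{h^2}4D^T(Q-Q^{-1})D .
\end{equation}
From the identity
\begin{equation}\label{eq:norm}
 \|u\|^2=\|Au\|^2+\frac{h^2}4\|Du\|^2
\end{equation}
we get $\|G\|\le1$ and $\Re\langle Gu,u\rangle\ge\cos\tg\|u\|^2$, so $\|G^{-1}\|\le\sqrt2$. In the preconditioner we rotate the whole grid, as in \cite{CRV}:
\begin{equation}\label{eq:matched}
 H=\bL_h-k^2,\qquad M=\beta^{-2}\bL_h-k^2 .
\end{equation}
The rows $j<n$ of $G$ are rows of the identity. Hence \eqref{eq:SW} and \eqref{eq:matched} have the same rows at all nodes inside the physical domain $(0,1)^d$. Multiplication by $G\otimes\dots\otimes G$ gives both matrices in \eqref{eq:matched} a stencil of at most $3^d$ points and does not change $M^{-1}H$.

\subsection{Measuring the convergence rate}
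Let $B=HM^{-1}$, which is similar to $M^{-1}H$. For every right hand side, the relative residual after $\nu$ GMRES steps is at most the \emph{ideal GMRES} value \cite{GT}
\[
 E_\nu=\min\{\|P(B)\|:\ \deg P\le\nu,\ P(0)=1\}.
\]
Our goal is an estimate
\begin{equation}\label{eq:goal}
 E_\nu\le e^{Ck}\rho^\nu\quad\text{for all }\nu\ge0,\qquad\text{with }\rho<1\text{ independent of $k$ and $h$.}
\end{equation}
Put $H_t=(1-t)H+tM$. For $t\ne1$, the number $\mu=t/(t-1)$ lies in $\spec B$ if and only if $H_t$ is not invertible. The following lemma is a form of the classical acceleration of a Neumann series by conformal mapping, see \cite{NV}.

\begin{lem}\label{lem:euler}
Let $B$ be bounded. Let $\psi$ be holomorphic near the closed unit disc, with $\psi(0)=1$ and $\psi(w_0)=0$, where $\rho=|w_0|<1$. Suppose that $H_t$ is invertible and $\|MH_t^{-1}\|\le Y$ for all $t=\psi(w)$ with $|w|\le1$. Then $E_\nu\le\|B\|Y\rho^\nu/(1-\rho)$.
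\end{lem}
\begin{proof}
Near $t=1$ we have $MH_t^{-1}=((1-t)B+t)^{-1}=\sum_j(t-1)^j(B-I)^j$. Therefore $MH_{\psi(w)}^{-1}=\sum_jY_j(B)w^j$, where $Y_j$ is a polynomial of degree at most $j$. Cauchy's estimate gives $\|Y_j(B)\|\le Y$. At $w=w_0$ the sum equals $B^{-1}$. So the polynomial $P(\mu)=1-\mu\sum_{j<\nu}Y_j(\mu)w_0^j$ satisfies $P(B)=B\sum_{j\ge\nu}Y_j(B)w_0^j$.
\end{proof}

\section{Resolvent of the Laplacian on the complex domain}\label{sec:lap}
To apply Lemma~\ref{lem:euler} we must pass from the location of eigenvalues to a bound on the resolvent. We use two properties of a one-dimensional operator $L$.
\begin{itemize}
\item[(a)] There is a closed sector $S$, with vertex $0$ and opening less than $\pi$, such that $\spec L\subset S$ and $\|(L-\lambda)^{-1}\|\le C_0/|\lambda|$ for $\lambda\notin S$.
\item[(b)] There is an entire function $\Delta$ with $\Delta(0)=1$ and zero set $\spec L$, such that
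$|\Delta(\lambda)|+\|\Delta(\lambda)(L-\lambda)^{-1}\|\le C_0e^{C_0\sqrt{|\lambda|}}$ for $\lambda\notin\spec L$.
\end{itemize}

Call a slope $q$ \emph{admissible} if it is Lipschitz, has no zeros, and $\arg q$ ranges in an interval $[\phi_1,\phi_2]$ of length less than $\pi/2$. Up to a constant factor, $\bL[q]$ is then strongly elliptic with Lipschitz leading coefficients. Odd reflection reduces its Dirichlet problem to a periodic one. By standard elliptic theory, $\bL[q]$ with domain $W^{2,2}\cap W^{1,2}_0$ is closed, has compact resolvent, and satisfies
\begin{equation}\label{eq:elliptic}
 \|u\|_{W^{2,2}}\le C(\|\bL[q]u\|+\|u\|).
\end{equation}

\begin{lem}\label{lem:cont}
For admissible $q$ the operator $L[q]$ satisfies (a) and (b). Its eigenvalues are $(j\pi/z(R))^2$, $j\ge1$. The constants depend only on $R$, on $\phi_2-\phi_1$, and on upper and lower bounds for $|q|$.
\end{lem}
\begin{proof}
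Take $S=\{-2\phi_2-\epsilon\le\arg\lambda\le-2\phi_1+\epsilon\}$ with $\epsilon$ small. Every $\lambda\notin S$ has a square root $\kappa$ with $\Im(\kappa q)\ge c|\kappa|$ on $[0,R]$. Integration by parts gives
\[
 -\Im\int\frac q\kappa\,(L[q]u-\lambda u)\,\bar u=\int\Im(\kappa q)\Bigl(\frac{|u'|^2}{|\kappa q|^2}+|u|^2\Bigr)\ge c|\kappa|\|u\|^2,
\]
which proves (a). For (b), write $\lambda=\kappa^2$ and take $\Delta(\lambda)=\sin(\kappa z(R))/(\kappa z(R))$. The solutions of $L[q]u=\lambda u$ are sines and cosines of $\kappa z(x)$. So $\Delta(\lambda)(L[q]-\lambda)^{-1}$ has the kernel
\[
 \frac{\sin\bigl(\kappa z(\min(x,y))\bigr)}\kappa\;\frac{\sin\bigl(\kappa[z(R)-z(\max(x,y))]\bigr)}\kappa\;\frac{q(y)}{z(R)},
\]
which is bounded by $Ce^{C|\kappa|}$.
\end{proof}

The next proposition will be used for both the continuous and the discrete problem. Its proof combines a minimum modulus argument that is familiar from resonance theory \cite{DZ} with the contour integral for a sum of commuting operators \cite{DG}.

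\begin{prop}\label{prop:res}
Let $L$ be a matrix, or an operator $L[q]$ with $q$ admissible, that satisfies (a) and (b). Then $\spec\bL$ is the set $\Sigma$ of sums of $d$ eigenvalues of $L$. If $\delta>0$, $|\zeta|\le k^2/\delta$ and $\dist(\zeta,\Sigma)\ge\delta k^2$, then
\[
 \|(\bL-\zeta)^{-1}\|\le e^{Ck},
\]
where $C$ depends only on $d$, $\delta$, $C_0$ and the opening of $S$.
\end{prop}
\begin{proof}
We first show that, for fixed $T_1,\delta'>0$,
\begin{equation}\label{eq:1d}
 \|(L-\lambda)^{-1}\|\le e^{Ck}\qquad\text{if }|\lambda|\le T_1k^2,\quad\dist(\lambda,\spec L)\ge\delta'k^2 .
\end{equation}
By (b) and Jensen's formula, $\Delta$ has $O(k)$ zeros in the disc of radius $2T_1k^2$. Divide $\Delta$ by their Blaschke product. The quotient $g$ has no zeros in that disc, and $|g|\le e^{Ck}$, $|g(0)|\ge1$. Harnack's inequality for $Ck-\log|g|$ gives $|g(\lambda)|\ge e^{-2Ck}$. Each Blaschke factor has modulus at least $\delta'/(4T_1)$ at $\lambda$. Hence $|\Delta(\lambda)|\ge e^{-C'k}$, and (b) gives \eqref{eq:1d}.

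Next we choose a contour. Let $S'$ be a closed sector slightly wider than $S$ on both sides. There are $c_0>0$ and a unimodular $\vartheta$ with $\Re(\vartheta\lambda)\ge c_0|\lambda|$ on $S'$. Put $\delta'=\delta/(6d)$, tile the plane by closed squares of side $\delta'k^2$, and let $T$ be a large constant. Let $\mathcal O$ be the union of $S'\cap\{|\lambda|\ge Tk^2\}$ and all squares within distance $\delta'k^2$ of $\spec L\cap\{|\lambda|\le2Tk^2\}$. For large $T$ this set contains the $\delta'k^2$-neighborhood of $\spec L$. Its boundary consists of two half-lines, on which (a) applies, and a part of length $O(k^2)$ in $|\lambda|\le3Tk^2$, on which \eqref{eq:1d} applies.

Let $\lambda_1,\dots,\lambda_d\in\mathcal O$. Points of the chosen squares are within $3\delta'k^2$ of $\spec L$. If all $\lambda_l$ lie in these squares, then $|\sum\lambda_l-\zeta|\ge\delta k^2/2$. Otherwise $\max|\lambda_l|\ge Tk^2$, and for large $T$
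\[
 \Re\Bigl(\vartheta\Bigl(\sum\lambda_l-\zeta\Bigr)\Bigr)\ge c_0\max|\lambda_l|-(\delta+1/\delta)k^2\ge\frac{c_0}2\max|\lambda_l| .
\]
In both cases $|\sum\lambda_l-\zeta|\ge c\prod_l(k^2+|\lambda_l|)^{1/d}$. Therefore the integral
\[
 J=\frac1{(2\pi\ii)^d}\int_{(\partial\mathcal O)^d}\frac{(\lambda_1-L)^{-1}\otimes\dots\otimes(\lambda_d-L)^{-1}}{\lambda_1+\dots+\lambda_d-\zeta}\,d\lambda_1\cdots d\lambda_d
\]
converges absolutely, and $\|J\|\le e^{Ck}$.

It remains to identify $J$. Fix $\lambda_0\notin\mathcal O$ and apply $J$ to $u=u_1\otimes\dots\otimes u_d$, with all $u_l$ in the domain of $L^2$. By Cauchy's theorem in $\mathcal O$ we may replace $(\lambda-L)^{-1}u_l$ in the integral by
\[
 g_l(\lambda)=(\lambda-\lambda_0)^{-2}(\lambda-L)^{-1}(L-\lambda_0)^2u_l .
\]
After applying $\bL-\zeta$ we may, for the same reason, replace $Lg_l$ by $\lambda g_l$. This cancels the denominator. Since $\frac1{2\pi\ii}\int_{\partial\mathcal O}g_l=u_l$, we get $(\bL-\zeta)Ju=u$. Such $u$ span a dense subspace, and $\bL$ is closed with compact resolvent, so $J=(\bL-\zeta)^{-1}$.

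The set $\Sigma$ has no finite accumulation point, so every $\zeta\notin\Sigma$ satisfies the hypotheses for some $\delta$. Conversely, products of eigenvectors show that $\Sigma\subset\spec\bL$.
\end{proof}

\section{The preconditioned problem on the continuous domain}\label{sec:cont}
The computation in \cite{RV} rests on the fact that \eqref{eq:Lq} is linear in $q^{-2}$, so that $H_t$ is again a Helmholtz operator on a contour. We use this observation in $d$ dimensions. When the contours have different corners, $H$ and $M$ have different domains. We therefore work with Lipschitz slopes.

Put $a_t=(1-t)q^{-2}+tp^{-2}$. Let $U$ be the open set of $t\in\mathbb C$ for which the convex hull of $a_t([0,R])$ does not contain $0$. For $t\in U$, a continuous branch $q_t$ of $a_t^{-1/2}$ is admissible and $H_t=\bL[q_t]-k^2$. Write $R_t=\int_0^Rq_t$. Its square does not depend on the branch and is continuous on $U$.

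\begin{thm}\label{thm:cont}
Let $p$ and $q$ be Lipschitz functions without zeros, with arguments in $[0,\pi/2)$, and suppose that neither is real on all of $[0,R]$. Let $H=\bL[q]-k^2$ and $M=\bL[p]-k^2$ with $d\ge1$. Then $M$ is invertible and the following holds.
\begin{itemize}
\item[(i)] For $t\in U\setminus\{1\}$, the number $t/(t-1)$ lies in $\spec B$ if and only if $k^2R_t^2=\pi^2|\mathbf j|^2$ for a vector $\mathbf j$ of $d$ positive integers.
\item[(ii)] Estimate \eqref{eq:goal} holds with $\rho$ depending only on $p,q$, and $C$ depending only on $p,q,d$.
\end{itemize}
\end{thm}
\begin{proof}
By Lemma~\ref{lem:cont} and Proposition~\ref{prop:res}, the spectrum of $\bL[q_t]$ consists of the numbers $\pi^2|\mathbf j|^2/R_t^2$. Let $\theta<\pi/2$ be the largest argument of $p$ and $q$. For $t\in[0,1]$, the function $a_t$ has no zeros, has its argument in $[-2\theta,0]$, and is not real everywhere. Hence $t\in U$ and $\Im R_t^2>0$. In particular $M$ is invertible, and (i) follows.

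By continuity there is a closed ellipse in $U$, with $[0,1]$ in its interior, on which $\Im R_t^2>0$. On this compact set the constants of Lemma~\ref{lem:cont} and \eqref{eq:elliptic} are uniform, and $\dist(k^2,\spec\bL[q_t])\ge\delta k^2$ for some $\delta>0$. Proposition~\ref{prop:res} gives $\|H_t^{-1}\|\le e^{Ck}$. By \eqref{eq:elliptic}, a bound of the same form holds for $MH_t^{-1}$ and for $B$. Now apply Lemma~\ref{lem:euler} to a conformal map of the disc onto the ellipse with $\psi(0)=1$.
\end{proof}

To recover the curve of \cite{RV}, let $\chi$ be a Lipschitz function that decreases from $1$ on $[0,1]$ to $0$ on $[1+\epsilon,R]$, and take
\[
 q^{-2}=\chi+(1-\chi)\gamma^{-2},\qquad p^{-2}=\chi\beta^{-2}+(1-\chi)\gamma^{-2}.
\]
Introduce $s$ by
\begin{equation}\label{eq:s}
 s^{-2}=1-t+t\beta^{-2},\qquad\text{so that}\qquad\mu=\frac t{t-1}=\frac{s^2-1}{s^2/\beta^2-1}.
\end{equation}
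The set $U$ corresponds to the half-plane $\Re(s/\gamma)>0$. There the condition in (i) reads
\[
 s=\frac{\pi|\mathbf j|}k-\gamma(R-1)+O(\epsilon),
\]
where the remainder is locally uniform in $s$ and does not depend on $k$ or $d$. For $d=1$ and $\epsilon\to0$ this is the formula of \cite[Proposition~4.1]{RV}. In higher dimensions these eigenvalues stay on the same curve.

\section{Discrete operator}\label{sec:disc}
\subsection{Spectrum of the matched Laplacian}
For $\lambda\ne0,4/h^2$ we define $\kappa$ and $\omega$, up to sign, by
\begin{equation}\label{eq:kappa}
 \frac1{\kappa^2}=\frac1\lambda-\frac{h^2}4,\qquad\omega=\frac{\kappa h}2 .
\end{equation}
This substitution also appears in \cite[Section~5.1]{DGK}. By \eqref{eq:G},
\begin{equation}\label{eq:pencil}
 \frac\kappa\lambda(K-\lambda G)=D^T(\kappa Q)^{-1}D-A^T(\kappa Q)A,
\end{equation}
and therefore
\begin{equation}\label{eq:coer}
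 -\Im\Bigl(\frac\kappa\lambda\langle(K-\lambda G)u,u\rangle\Bigr)=\sum_j\Im(\kappa q_j)\Bigl(\frac{|(Du)_j|^2}{|\kappa|^2}+|(Au)_j|^2\Bigr).
\end{equation}

\begin{lem}\label{lem:disc}
The matrix $L_h$ satisfies (a) and (b) with $C_0$ independent of $h$ and with $S=\{-2\tg-\tb/2\le\arg\lambda\le\tb/2\}$.
\end{lem}
\begin{proof}
Let $\lambda\notin S$. Since $S$ is a convex cone containing the positive axis, \eqref{eq:kappa} shows that $\kappa^2\notin S$. So we can choose the sign of $\kappa$ such that $\Im(\kappa q_j)\ge c|\kappa|$ for all $j$. Also $|\omega|^{-2}=|4/(\lambda h^2)-1|\ge\sin(\tb/2)$, so $|\kappa|^{-2}\ge ch^2$. Now \eqref{eq:coer} and \eqref{eq:norm} give $\|(K-\lambda G)u\|\ge c|\lambda|\|u\|$. Since $(L_h-\lambda)^{-1}=(K-\lambda G)^{-1}G$, this proves (a).

For (b), put $x=\lambda h^2/4$ and $b_j=q_j^{-1}+x(q_j-q_j^{-1})$. Consider the tridiagonal matrix
\[
 T(\lambda)=h^2(K-\lambda G)=(hD)^T\diag(b_j)(hD)-4xW .
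\]
Define $\xi\ge0$ by $\cosh\xi=1+2|x|$. Then $|b_j|\le\cosh\xi$ and $\xi\le h\sqrt{|\lambda|}$. By the Cauchy--Binet formula, a principal minor of $T$ is a polynomial with nonnegative coefficients in the $b_j$ and the diagonal entries of $-4xW$. Its modulus is at most its value when these are replaced by $\cosh\xi$ and $4|x|\cosh\xi$. For $l$ consecutive indices this value is
\[
 (\cosh\xi)^l\,\frac{\sinh((l+1)\xi)}{\sinh\xi}\le(l+1)e^{2l\xi}.
\]
Up to sign, a cofactor of $T$ is the product of a leading minor, a trailing minor and the $b_j$ between them. Hence $|\det T|\le Ne^{2N\xi}$, and the adjugate of $T$ has norm at most $N^3e^{2N\xi}$. The Cauchy--Binet formula also gives $\det T(0)=\sum q_j/\prod q_j$, which has modulus $|R_z|/h$. Since $Nh=R$ and $(L_h-\lambda)^{-1}=h^2T(\lambda)^{-1}G$, property (b) holds with $\Delta=\det T/\det T(0)$.
\end{proof}

If $1+\omega^2q_j^2\ne0$ for all $j$, we can define the discrete waves
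\[
 e_j^\pm=\prod_{l=1}^j\Bigl(\frac{1+\ii\omega q_l}{1-\ii\omega q_l}\Bigr)^{\pm1},\qquad0\le j\le N .
\]
In every cell they satisfy $De^\pm=\pm\ii\kappa QAe^\pm$. Applied to $e^\pm$ at a node $0<j<N$, each of the two stencils on the right of \eqref{eq:pencil} therefore gives $\pm\ii(e^\pm_{j-1}-e^\pm_{j+1})/(2h)$. So the waves solve the three-term recurrence of $K-\lambda G$ at every node, including the corner $j=n$. In this sense the layer is reflectionless. The off-diagonal coefficients of the recurrence are nonzero multiples of $1+\omega^2q_j^2$, so an eigenvector must be a multiple of $e^+-e^-$. Thus $\lambda$ is an eigenvalue exactly when
\begin{equation}\label{eq:eig}
 (e_N^+)^2=1 .
\end{equation}

For $\omega=|\omega|e^{-\ii\phi}$ with $0\le\phi\le\tg$ the waves are defined. With $\sigma=2|\omega|/(1+|\omega|^2)$ we find
\begin{equation}\label{eq:mod}
 \log|e_N^+|=n\artanh(\sigma\sin\phi)-m\artanh(\sigma\sin(\tg-\phi)).
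\end{equation}
Since $m\le n$, this is positive for $\phi>\tg/2$. It is negative for $\phi<\ta$. Indeed, in that case $n\sin\phi<m\sin(\tg-\phi)$ and $\sin\phi<\sin(\tg-\phi)$, and the function $\artanh(y)/y$ is increasing.

\begin{prop}\label{prop:spec}
For every $d$, each eigenvalue $\zeta$ of $\bL_h$ is nonzero, lies in the fourth quadrant and satisfies
\begin{equation}\label{eq:encl}
 \Im\Bigl(e^{-2\ii\ta}\Bigl(\frac1\zeta-\frac{h^2}4\Bigr)\Bigr)\ge0 .
\end{equation}
Moreover, $\arg\zeta\to-2\ta$ uniformly as $h^2|\zeta|\to0$.
\end{prop}
\begin{proof}
Let $\lambda$ be an eigenvalue of $L_h$. The matrices $K$ and $A^TQA$ have positive definite Hermitian parts, so $\lambda\ne0,4/h^2$. By \eqref{eq:coer}, neither choice of $\kappa$ has its argument in $(0,\pi-\tg)$. So we may take $\arg\kappa=-\phi$ with $0\le\phi\le\tg$. Then \eqref{eq:eig} and \eqref{eq:mod} force $\ta\le\phi\le\tg/2$. Since $1/\lambda=h^2/4+|\kappa|^{-2}e^{2\ii\phi}$, the eigenvalue lies in the fourth quadrant and satisfies \eqref{eq:encl}. If $h^2|\lambda|\to0$, then $\sigma\to0$ and \eqref{eq:mod} gives $\sin\phi-(R-1)\sin(\tg-\phi)\to0$. Hence $\phi\to\ta$ and $\arg\lambda\to-2\ta$.

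Now let $\zeta=\lambda_1+\dots+\lambda_d$. Inequality \eqref{eq:encl} is equivalent to
\[
 \Im(e^{2\ii\ta}\zeta)\le\frac{h^2}4\sin(2\ta)\,|\zeta|^2 .
\]
The left side is additive. For numbers in one quadrant we have $\sum|\lambda_l|^2\le|\zeta|^2$. All assertions therefore pass from the $\lambda_l$ to their sum.
\end{proof}

\subsection{A convergence rate independent of the wave number}
For $0<\eta<2$ put
\[
 \delta_1=\Bigl(1-\frac{\eta^2}4\Bigr)\sin2\ta,\qquad\delta_2=\sin(2\ta+2\tb)-\frac{\eta^2}4\sin2\ta .
\]
The bounds on the angles give $\delta_2\ge\delta_1>0$. The convergence rates will be
\begin{equation}\label{eq:rates}
 \rho_\eta=\frac{\sin\tb}{\sqrt{\sin^2\tb+\delta_1\delta_2}}<1,\qquad
 \rho_*=\frac{\sin(\tb/2)}{\sin(\ta+\tb/2)}<1 .
\end{equation}

\begin{thm}\label{thm:main}
Let $H$ and $M$ be the matched pair \eqref{eq:matched}, with the parameters fixed in Section~\ref{sec:model}. Let $d\ge1$, $k\ge1$ and $kh\le\eta<2$.
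\begin{itemize}
\item[(i)] The matrix $M$ is invertible. The eigenvalues $\mu$ of $B$ lie in a disc $|\mu-\mu_c|\le\rho_\eta|\mu_c|$, whose center $\mu_c\ne0$ does not depend on $k$, $h$ or $d$. In particular
\[
 \frac{\max|\mu|}{\min|\mu|}\le\frac{1+\rho_\eta}{1-\rho_\eta}.
\]
\item[(ii)] For each $\rho\in(\rho_\eta,1)$ there is a $C$, independent of $k$ and $h$, such that $E_\nu\le e^{Ck}\rho^\nu$ for all $\nu$. Hence, for every right hand side, GMRES reaches the relative residual $\mathrm{tol}$ as soon as
\[
 \nu\ge\frac{Ck+\log(1/\mathrm{tol})}{\log(1/\rho)} .
\]
\item[(iii)] For each $\rho\in(\rho_*,1)$ the conclusion of (ii) holds if $\eta$ is small enough.
\end{itemize}
\end{thm}
\begin{proof}
(i) Consider the half-plane
\[
 \Pi=\{y:\ \Im(e^{-2\ii\ta}(y-\eta^2/4))<0\},
\]
whose closure does not contain $0$. By Proposition~\ref{prop:spec}, $k^2/\zeta\notin\Pi$ for every $\zeta\in\spec\bL_h$. The points $1$ and $y_1=\beta^{-2}$ lie in $\Pi$, at distances $\delta_1$ and $\delta_2$ from the boundary. In particular $M$ is invertible. Let $y_2$ be the mirror image of $y_1$ in $\partial\Pi$. Then $|1-y_1|=2\sin\tb$ and $|1-y_2|^2=|1-y_1|^2+4\delta_1\delta_2$, so
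\begin{equation}\label{eq:hyp}
 |1-y_1|/|1-y_2|=\rho_\eta .
\end{equation}
The eigenvalues of $B$ are $\mu=(1-y)/(y_1-y)$ with $y=k^2/\zeta$. For $\mu_c=(1-y_2)/(y_1-y_2)$ we have
\[
 1-\frac\mu{\mu_c}=\frac{1-y_1}{1-y_2}\cdot\frac{y_2-y}{y_1-y}.
\]
The last factor has modulus at most $1$ outside $\Pi$, which proves (i).

(ii) We have $H_t=y\bL_h-k^2$ with $y=1-t+t\beta^{-2}$, and
\begin{equation}\label{eq:B}
\begin{aligned}
 MH_t^{-1}&=(\beta^2y)^{-1}\bigl(I+k^2(y^{-1}-\beta^2)(\bL_h-k^2/y)^{-1}\bigr),\\
 B&=\beta^2\bigl(I+k^2(\beta^2-1)(\bL_h-\beta^2k^2)^{-1}\bigr).
\end{aligned}
\end{equation}
Let $y$ range over a compact subset of $\Pi$. Then $1/y$ ranges over a compact subset of the open disc $1/\Pi$, and this disc contains no point of $k^{-2}\spec\bL_h$. By Lemma~\ref{lem:disc} and Proposition~\ref{prop:res}, both matrices in \eqref{eq:B} have norm at most $e^{Ck}$.

Let $\varphi$ be a M\"obius map of the unit disc onto $\Pi$ with $\varphi(0)=y_1$. By \eqref{eq:hyp}, $|\varphi^{-1}(1)|=\rho_\eta$. Apply Lemma~\ref{lem:euler} with
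\[
 \psi(w)=\frac{\varphi(w\rho_\eta/\rho)-1}{\beta^{-2}-1}.
\]

(iii) Put $y=s^{-2}$, where $s$ lies in the half-plane $-\ta<\arg s<\pi-\ta$. If $s$ ranges over a compact subset, then $s^2$ keeps a positive distance from the ray $e^{-2\ii\ta}[0,\infty)$. By the last assertion of Proposition~\ref{prop:spec}, the points of $k^{-2}\spec\bL_h$ in any bounded set approach this ray as $\eta\to0$. So for small $\eta$ the matrices \eqref{eq:B} again have norm at most $e^{Ck}$. The mirror image of $\beta$ in the boundary of the half-plane is $e^{-\ii(2\ta+\tb)}$, and
\[
 |1-\beta|/|1-e^{-\ii(2\ta+\tb)}|=\rho_* .
\]
Let $\varphi$ be a M\"obius map of the disc onto this half-plane with $\varphi(0)=\beta$. Lemma~\ref{lem:euler} with $\psi(w)=(\varphi(w\rho_*/\rho)^{-2}-1)/(\beta^{-2}-1)$ completes the proof.
\end{proof}

The order of the cells was not used in this section so far. The theorem therefore also covers layers on both sides of the domain, with $m$ the total number of layer cells per direction.

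\subsection{Sharpness of the estimate}
Lower bounds for $E_\nu$ follow when the eigenvalues fill an arc densely enough. For $\phi\in\{0,\ta\}$ put
\[
 \mu_\phi(X)=\beta^2\,\frac{X-e^{2\ii\phi}}{X-\beta^2e^{2\ii\phi}} .
\]
Let $\mathcal I=[X_-,X_+]\subset(0,\infty)$ be an interval that does not contain $e^{2\ii\phi}$. The function $\sqrt{(X-X_-)/(X_+-X)}$ maps the complement of $\mathcal I$ in the Riemann sphere onto the upper half-plane. Let $w_1$ and $w_2$ be its values at $e^{2\ii\phi}$ and $\beta^2e^{2\ii\phi}$, and set
\[
 \rho_\phi(\mathcal I)=|w_1-w_2|/|w_1-\bar w_2| .
\]

\begin{lem}\label{lem:lower}
Consider a sequence of matrices $B$ and degrees $\nu\to\infty$. Suppose that for each $x\in\mathcal I$ there is an eigenvalue $\mu_\phi(X)$ of $B$ with $\Re X=x+o(1/\nu)$ and $\Im X=o(1)$, uniformly in $x$. Then $\liminf E_\nu^{1/\nu}\ge\rho_\phi(\mathcal I)$.
\end{lem}
\begin{proof}
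Consider Green's function of the complement of the circular arc $\mu_\phi(\mathcal I)$, with pole at infinity. By conformal invariance its value at $0$ is $g=-\log\rho_\phi(\mathcal I)$. Let $f(x)\,dx$ be the equilibrium measure of the arc, pulled back to $\mathcal I$. Its potential is constant on the arc \cite{Ran}, so
\begin{equation}\label{eq:pot}
 \int_{\mathcal I}\log\frac{|\mu_\phi(x)|}{|\mu_\phi(x)-\mu_\phi(x')|}\,f(x)\,dx=g\qquad(x'\in\mathcal I).
\end{equation}
The density has only inverse square root singularities at the ends, so $f\in L^{3/2}$. Given $\epsilon>0$, H\"older's inequality lets us replace $f$ by a bounded positive probability density for which the integral is at most $g+\epsilon$ for all $x'$.

Let $x_0<\dots<x_\nu$ divide $\mathcal I$ into $\nu$ parts of equal mass, and let $\mu^{(0)},\dots,\mu^{(\nu)}$ be the corresponding eigenvalues. Since $f$ is bounded, $|\mu^{(j)}-\mu^{(l)}|\ge c|j-l|/\nu$ for large $\nu$. The Lagrange basis polynomials $\ell_l$ of these nodes satisfy
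\[
 \frac1\nu\log|\ell_l(0)|=\frac1\nu\sum_{j\ne l}\log\frac{|\mu^{(j)}|}{|\mu^{(j)}-\mu^{(l)}|}\le g+\epsilon+o(1)
\]
uniformly in $l$. Indeed, for small $\delta$ the terms with $|j-l|\le\delta\nu$ contribute $O(\delta\log(1/\delta))$, as does the corresponding part of the integral in \eqref{eq:pot}. The other terms form a Riemann sum for the rest of the integral. Finally, every polynomial with $\deg P\le\nu$ and $P(0)=1$ satisfies
\[
 1=\Bigl|\sum_l\ell_l(0)P(\mu^{(l)})\Bigr|\le\|P(B)\|\sum_l|\ell_l(0)| .\qedhere
\]
\end{proof}

\begin{prop}\label{prop:sharp}
Consider the matched pair \eqref{eq:matched} and let $0<\eta<2$.
\begin{itemize}
\item[(i)] If $d\ge2$ and \eqref{eq:goal} holds for all $k,h$ with $kh\le\eta$, then $\rho\ge\rho_*$.
\item[(ii)] For every $d\ge1$ and $\rho'\in(0,1)$ there is a $c>0$ such that $E_\nu\ge\frac12(\rho')^\nu$ whenever $k$ is large, $kh\le\eta$ and $\nu\le ck$. Consequently the factor $e^{Ck}$ in \eqref{eq:goal} cannot be replaced by $e^{o(k)}$ for any $\rho<1$.
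\end{itemize}
\end{prop}
\begin{proof}
(i) As $h\to0$ we have $e_N^+\to e^{\ii\kappa R_z}$ locally uniformly in $\kappa$. By \eqref{eq:eig} and Hurwitz's theorem, each $\pi^2|\mathbf j|^2/R_z^2$ is a limit of eigenvalues $\zeta$ of $\bL_h$. The eigenvalue of $B$ that belongs to $\zeta$ is $\mu_{\ta}(X)$ with $X=e^{2\ii\ta}\zeta/k^2$, and $X\to\pi^2|\mathbf j|^2/(k|R_z|)^2$.

Choosing first $j_1$ and then $j_2$ as large as possible shows that the values of $|\mathbf j|^2$ of size $k^2$ have gaps $O(k^{1/2})$. So if $h=h(k)$ is small enough, each point of a given interval $\mathcal I$ is within $O(k^{-3/2})$ of some $X$. Apply Lemma~\ref{lem:lower} with $\nu=\lfloor k^{5/4}\rfloor$. Since $e^{Ck/\nu}\to1$, we obtain $\rho\ge\rho_{\ta}(\mathcal I)$. The right side tends to $\rho_*$ as $X_-\to0$ and $X_+\to\infty$.

(ii) We first show that $\|B\|\le C$. Put $\tau=\ii/\beta$. For the sector of Lemma~\ref{lem:disc}, $\tau S\setminus\{0\}$ lies in the open right half-plane. By (a) and the standard estimate for analytic semigroups, $\|e^{-r\tau L_h}\|\le C$ for $r\ge0$. Since $\Re(\tau\beta^2)=-\sin\tb$, the matrix
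\[
 (\bL_h-\beta^2k^2)^{-1}=\tau\int_0^\infty e^{r\tau\beta^2k^2}\bigl(e^{-r\tau L_h}\bigr)^{\otimes d}\,dr
\]
has norm $O(k^{-2})$, and \eqref{eq:B} gives the claim.

Next we construct exponentially accurate pseudo-eigenvectors, in the spirit of \cite{TE}. Let $X$ range over a compact subset of the half-disc $\{|X-1|<\epsilon,\ \Im X<0\}$, and put $\lambda=k^2X/d$. If $\epsilon=\epsilon(\eta)$ is small, then $c\le\phi<\ta$ and $\sigma\ge ckh$ in \eqref{eq:mod}. Hence $|e_N^+|\le1$, while $|e_j^+|\ge e^{ckjh}$ for $j\le n$. With $z_j=h\sum_{l\le j}q_l$, set
\[
 v_j=e_j^+-1-(e_N^+-1)z_j/R_z .
\]
Then $v_0=v_N=0$. The subtracted function is bounded and is annihilated by the stencil of $K$, so the entries of $(K-\lambda G)v$ are $O(k^2)$. For large $k$ we have $|v_j|\ge e^{ck}$ when $n/2\le j\le n$. Thus $\|(L_h-\lambda)v\|\le e^{-ck}\|v\|$ with a smaller $c$. For $\mu=\mu_0(X)$ we have $B-\mu=(1-\mu\beta^{-2})M^{-1}(\bL_h-k^2X)$. Therefore $V=v^{\otimes d}$ satisfies
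\begin{equation}\label{eq:pseudo}
 \|(B-\mu)V\|\le e^{-c_1k}\|V\|
\end{equation}
for some $c_1>0$.

The image of the half-disc under $\mu_0$ has $0$ as a smooth boundary point. It therefore contains a closed disc $|\mu-\mu'|\le\rho'|\mu'|$ with $\mu'\ne0$, and \eqref{eq:pseudo} holds uniformly on this disc. Let $\deg P\le\nu$ and $P(0)=1$, and let $\mu$ maximize $|P|$ on the disc. The maximum principle for $P(z)/(z-\mu')^\nu$ outside the disc gives $|P(\mu)|\ge(\rho')^\nu$. Write $P(z)=P(\mu)+(z-\mu)P_1(z)$. Cauchy's estimates at $\mu'$ and $\|B\|\le C$ give $\|P_1(B)\|\le C^\nu|P(\mu)|$. By \eqref{eq:pseudo},
\[
 \|P(B)\|\ge(1-C^\nu e^{-c_1k})|P(\mu)|\ge\tfrac12(\rho')^\nu\qquad\text{for }\nu\le ck .
\]
For the last assertion take $\rho'>\rho$ and $\nu=\lfloor ck\rfloor$.
\end{proof}

\subsection{Deviations of the Shortley--Weller matrices}
We return to the pair \eqref{eq:SW} and show that Theorem~\ref{thm:main} fails for it. The eigenvalues of $L_\beta$ are quotients $\langle Ku,u\rangle/\langle Wu,u\rangle$ for the slopes $\beta,\gamma$. Their arguments lie in $[-2\tg,-2\tb]$, so $M$ is invertible. With $s$ as in \eqref{eq:s}, the number $\mu_0(s^2)$ is an eigenvalue of $B$ if and only if $k^2$ is a sum of $d$ eigenvalues of $L(t)=(1-t)L_1+tL_\beta$.

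The rows of $L(t)$ are those of a uniform grid with distance $sh$ for $j<n$ and $\gamma h$ for $j>n$. Row $n$ is
\[
 \frac2{h^2}\Bigl(a(u_n-u_{n-1})+\frac b\gamma(u_n-u_{n+1})\Bigr),
\]
where
\[
 a=\frac{1-t}{1+\gamma}+\frac t{\beta(\beta+\gamma)},\qquad b=\frac{1-t}{1+\gamma}+\frac t{\beta+\gamma}.
\]
We look for eigenvalues $k^2v^2$ of $L(t)$, with $(s,v)$ in a small fixed neighborhood of $(1,d^{-1/2})$, with $kh\le\eta<2$ and with $k$ large. Put $\xi=2\arcsin(svkh/2)$ and $\xi'=2\arcsin(\gamma vkh/2)$. Then $\Im(m\xi')\ge ck$, so $\ii\cot(m\xi')=1+O(e^{-ck})$.

An eigenvector is proportional to $\sin(j\xi)$ for $j\le n$ and to $\sin((N-j)\xi')$ for $j\ge n$. If $u_n=0$ it vanishes in the layer, and then everywhere by row $n$. So we may take $u_n=1$, and row $n$ becomes $\cot(n\xi)=\ii Z$ with
\[
 Z=\ii\,\frac{b\cos(\xi'/2)\cot(m\xi')+\frac12vkh\,(as^2+b\gamma-1)}{as\cos(\xi/2)} .
\]
In terms of the reflection coefficient $\Gamma$ of the corner, the eigenvalue condition is
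\begin{equation}\label{eq:refl}
 e^{-2\ii n\xi}=\Gamma(s,v),\qquad\Gamma=\frac{Z-1}{Z+1}.
\end{equation}

Let $k\to\infty$ and $kh\to\eta_0\in[0,2)$. Then $Z$ converges uniformly to a holomorphic function $Z_\infty$. At $s=1$ we have $a=b$ and $as^2+b\gamma=1$, so
\[
 Z_\infty(1,v)=\sqrt{1-\gamma^2v^2\eta_0^2/4}\Big/\sqrt{1-v^2\eta_0^2/4}.
\]
At $v=d^{-1/2}$ this has positive real part. After shrinking the neighborhood, $\Gamma$ is therefore holomorphic and converges uniformly to a limit $\Gamma_\infty$. If $\eta_0>0$, then $\Gamma_\infty(1,d^{-1/2})\ne0$. If $\eta_0=0$, then $Z_\infty=b/(as)$ equals $1$ at $t=0$, and
\begin{equation}\label{eq:der}
 \frac{dZ_\infty}{dt}\Big|_{t=0}=\frac{(1+\gamma)(\beta-1)}{\beta(\beta+\gamma)}-\frac{\beta^2-1}{2\beta^2}=\frac{(\beta-1)^2(\gamma-\beta)}{2\beta^2(\beta+\gamma)}\ne0 .
\end{equation}
In this case $\Gamma_\infty$ has a simple zero at $s=1$. So the corner of $L(t)$ reflects even in the limit $h\to0$, in contrast to the rounded corner of Section~\ref{sec:cont}.

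\begin{thm}\label{thm:SW}
Let $H$ and $M$ be the Shortley--Weller pair \eqref{eq:SW}.
\begin{itemize}
\item[(i)] If $d=1$, $k\to\infty$ and $kh\to0$, then
\[
 \min_{\mu\in\spec B}|\mu|=(1+o(1))\,\frac\Lambda{2k\sin\tb},\qquad\Lambda=\log\frac1{(kh)^2+1/k}.
\]
\item[(ii)] If $d\ge2$, $k\to\infty$ and $kh\le\eta<2$, then $E_\nu^{1/\nu}\to1$ for $\nu=\lfloor k^{5/4}\rfloor$. Hence \eqref{eq:goal} fails on every such sequence of grids.
\end{itemize}
\end{thm}
\begin{proof}
(i) Here $v=1$, and $\Lambda\to\infty$ with $\Lambda\le\log k$. We use the variable $z=2n(\xi(s)-\xi(1))$, for which $dz/ds=2k(1+o(1))$. On the disc $|z|\le2\Lambda$ we have
\[
 |\mu|=(1+o(1))\,|z|/(2k\sin\tb).
\]
It suffices to show that the smallest root of \eqref{eq:refl} has $|z|=(1+o(1))\Lambda$. That equation reads $e^{-\ii z}=\vartheta\Gamma$, where $\vartheta=e^{2\ii n\xi(1)}$ is unimodular.

By \eqref{eq:der} and Hurwitz's theorem, $\Gamma$ has exactly one zero near $s=1$, and this zero tends to $1$. Let $z_*$ be its $z$-coordinate. Then, with a constant $c_*\ne0$,
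\[
 \Gamma=(c_*+o(1))\,(z-z_*)/k\qquad\text{uniformly for }|z|\le2\Lambda .
\]
At $z=0$ the formula for $Z$ gives
\begin{equation}\label{eq:G0}
 \Gamma(1,1)=\frac{1-\gamma^2}{16}(kh)^2(1+o(1))+O(e^{-ck}).
\end{equation}
So $(1+|z_*|)/k$ lies between two positive constant multiples of $e^{-\Lambda}$. A root with $|z|\le2\Lambda$ therefore satisfies $e^{\Im z}=|\Gamma|\le C\Lambda e^{-\Lambda}$, whence $|z|\ge\Lambda-\log(C\Lambda)$.

To find a root, consider the discs of radius $\sqrt\Lambda$ centered at $-\ii\Lambda$ and at $4\sqrt\Lambda-\ii\Lambda$. One of them has distance at least $1$ from $z_*$. On that disc, $|z-z_*|$ and $1+|z_*|$ differ by a factor of at most $C\Lambda$. Hence $\log|\Gamma|=-\Lambda+O(\log\Lambda)$ there, and $\arg\Gamma$ varies by $O(1)$. A suitable branch of $\ii\log(\vartheta\Gamma)$ thus stays within $O(\log\Lambda)$ of the center. By Rouch\'e's theorem the equation $z=\ii\log(\vartheta\Gamma)$ has a root in the disc.

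(ii) We have $E_\nu\le1$. By passing to subsequences we may assume that $kh\to\eta_0$. Choose $X_+>1$ so close to $1$ that $X_+\eta^2<4$ and $\Gamma_\infty(s,d^{-1/2})\ne0$ for $1<s\le\sqrt{X_+}$. Let $1<X_-<X_+$. We verify the hypothesis of Lemma~\ref{lem:lower} with $\phi=0$. By compactness it is enough to do so in a fixed neighborhood of each $X^0\in\mathcal I$.

Put $w(\tau)=\frac2{kh}\sin(kh\tau/2)$, so that $sv=w(\tau)$ means $n\xi=k\tau$. For $\tau\in\mathbb C^d$ define $s$ and $v_l$ by
\[
 s^2=\sum_lw(\tau_l)^2,\qquad v_l=w(\tau_l)/s .
\]
Then $\sum v_l^2=1$. By \eqref{eq:refl}, $\mu_0(s^2)$ is an eigenvalue of $B$ whenever
\begin{equation}\label{eq:fix}
 \tau_l=y_l+\frac\ii{2k}\log\Gamma(s,v_l)\qquad(1\le l\le d)
\end{equation}
for some $y\in\frac\pi k\mathbb Z^d$. Let $\tau^0$ be the point with equal coordinates in $(0,\pi/(kh))$ at which $s^2=X^0$. On a complex ball of fixed small radius about $\tau^0$, the logarithms are holomorphic and uniformly bounded, with the same branch for all $l$. For large $k$ and any $y$ in the ball of half that radius, \eqref{eq:fix} is a contraction. Its unique solution $\tau=y+O(1/k)$ is holomorphic in $y$ and respects permutations of the coordinates. So $X(y)=s^2$ is a symmetric holomorphic function with
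\[
 X(y)=\sum_lw(y_l)^2+O(1/k).
\]
On a smaller ball this expansion may be differentiated. For real $y$ it gives $\Im X=O(1/k)$.

Let $F(j,r)$ be the value of $\Re X$ at $y=\frac\pi k(j+r,j-r,j,\dots,j)$. Since $(w^2)'\ge c$, we have
\[
 c/k\le F(j+1,0)-F(j,0)\le C/k .
\]
By symmetry $F$ is even in $r$. At the coordinates of $\tau^0$ we have $(w^2)''=2-X^0(kh)^2/d\ge c$. Hence $c/k^2\le\partial_r^2F\le C/k^2$ if the ball is small. As the integer $r$ runs from $0$ to a large multiple of $\sqrt k$, the values $F(j,r)$ therefore increase from $F(j,0)$ to beyond $F(j+1,0)$ in steps $O(k^{-3/2})=o(1/\nu)$. Lemma~\ref{lem:lower} now gives $\liminf E_\nu^{1/\nu}\ge\rho_0(\mathcal I)$. As $X_-\to1$ we have $w_1\to0$, so $\rho_0(\mathcal I)\to1$.
\end{proof}

The two terms in $\Lambda$ correspond to the two changes made in \eqref{eq:matched}. The term $(kh)^2$ is the reflection \eqref{eq:G0} of the Shortley--Weller stencil. The term $1/k$ comes from \eqref{eq:der}, that is, from rotating the interior but not the layer, and it persists under grid refinement.

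\section{Numerical values}\label{sec:num}
This section evaluates the formulas above and reports no computer experiments. We take the parameters of \cite{RV}, namely $R=1.25$, $\tg=\pi/6$ and $\tb=0.18$. Then $\ta\approx0.1024$ and $\rho_*\approx0.470$. Table~\ref{tab} shows that the explicit rate $\rho_\eta$ is already close to $\rho_*$ at ten points per wavelength.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
points per wavelength, $2\pi/\eta$ & 5 & 10 & 20\\
\hline
rate $\rho_\eta$ & 0.603 & 0.503 & 0.483\\
bound on $\max|\mu|/\min|\mu|$ & 4.04 & 3.03 & 2.87\\
\hline
\end{tabular}
\caption{Rounded values of the bounds in Theorem~\ref{thm:main}. They do not depend on $k$ or $d$.}\label{tab}
\end{table}

For the Shortley--Weller pair one expects, heuristically, that the eigenvalues leave the continuous curve once the reflection \eqref{eq:G0} exceeds the reflection $e^{-2k\Im R_z}$ from the end of the layer. With $n=64$ this happens at $k\approx20$. In \cite{RV} the discrete eigenvalue ratio is reported to exceed the continuous bound at $k\approx21$.

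\section{Discussion and Conclusions}
The wave number independent spectral bound of \cite{RV} can be carried over to a discrete problem in any dimension, at any fixed resolution above $\pi$ points per wavelength. It suffices to match the layer to the interior stencil and to rotate it in the preconditioner. The spectral bound then becomes a residual bound, in which GMRES converges at a rate independent of $k$ after a delay of $O(k)$ steps. For ideal GMRES the delay in this bound cannot be shortened to $o(k)$, and for $d\ge2$ the best rate on fine grids is $\rho_*$. For the original matrices in one dimension, the smallest eigenvalue is $O(\log k/k)$ however fast the grid is refined.

The results do not give a number of iterations that is bounded in $k$. The lower bounds concern $E_\nu$, and GMRES may be faster for a particular right hand side. We have also assumed a constant wave number, a layer of fixed width, exact arithmetic and an exact solve with $M$. The proofs use the absence of reflections in an essential way, and they do not cover a variable medium or a multigrid cycle in place of $M^{-1}$.

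\end{document}
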